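\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amsfonts,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\mm}{\mathsf{m}}
\newcommand{\uNe}{\underline{N}^{\epsilon}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Op}{Op}

\title[Intrinsic Complexity of Waves in Random Media]{Intrinsic Complexity of Waves in Random Media: \\ From Radiative Transfer to Scaling Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

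\begin{abstract}
We determine how many Karhunen--Lo\`eve terms are needed to represent a high frequency wave that has traveled through a random medium. The model is the Schr\"odinger equation in $\R^d$, $d\ge3$, with a static, smooth, rapidly decorrelating Gaussian potential of correlation length $\sigma$ and strength $\sqrt\sigma$. The wavelength is of order $\sigma\to0$, and the time is fixed but arbitrary. For a pulse emitted from a region of size $\sigma$, we prove that the covariance operator is asymptotic in trace norm to the quantization of the scattered density $w$ of radiative transfer. At a fixed relative tolerance $\epsilon$, the number of terms is therefore asymptotic to $(2\pi\sigma)^{-d}$ times the least phase space volume that carries a fraction $1-\epsilon^2$ of $w$. For the same pulse, all bounded observables self-average, and independent snapshots obey a law of Mar\v{c}enko--Pastur type determined by $w$. For a wave packet of bandwidth $\beta$ with $\sigma\le\beta\ll1$, the number of terms has order $\beta\sigma^{-d}$ when $\epsilon$ is below an explicit threshold.
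\end{abstract}
\maketitle

\section{Introduction}
Let $u(X,\omega)$ be a random field. Its intrinsic complexity $\uNe$ is the least number of terms in a sum $\sum_j f_j(X)Z_j(\omega)$ that approximates $u-\E u$ with relative root mean square (r.m.s.) error $\epsilon$. Bryson, Zhao and Zhong \cite{BZZ} studied this number for stationary fields on a bounded domain of $\R^d$ with a prescribed covariance of correlation length $\sigma$. For square integrable covariances they proved a lower bound of order $\sigma^{-d}$, and for analytic ones they matched it up to logarithms. They also computed the embedding dimension of random vectors with i.i.d.\ entries, and they pointed to an analogy with the separability of high frequency Green's functions \cite{EZ}.

In applications the prescribed field is usually a coefficient, and the field that one wants to compress is the solution of an equation. We study the case in which the correlation length and the wavelength meet:
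\begin{equation}
\label{eq:wave}
i\sigma\,\partial_\tau u=-\frac{\sigma^2}{2}\Delta u+\sqrt{\sigma}\,V\Big(\frac X\sigma,\omega\Big)u,\qquad X\in\R^d,\quad 0\le\tau\le T .
\end{equation}
The solution is neither stationary nor Gaussian, and multiple scattering of every order contributes to it. Its energy density in phase space is known to converge weakly to a solution of the radiative transfer equation \cite{Sp,EY}; see \cite{RPK} for the physical background. A weak limit, however, gives no lower bound on complexity. Any probability density on phase space is the weak limit of the Wigner functions of suitable deterministic waves, and such a wave times a random sign has complexity one.

We show that radiative transfer nevertheless determines the complexity, constant included. Let $d\ge3$, let $V$ be white noise smoothed by a Schwartz function, and let $u$ start as a pulse of width $\sigma$. Let $w(X,p)$ be the density of scattered energy given by radiative transfer at time $T$. We prove that the covariance operator of $u$ is asymptotic \emph{in trace norm} to the quantization of $w$ (Theorem \ref{th:trace}). It follows that, for every fixed $T>0$ and $0<\epsilon<1$,
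\[
\lim_{\sigma\to0}\,(2\pi\sigma)^d\,\uNe=\min\Big\{|E|:\ E\subset\R^{2d},\ \int_E w\ge(1-\epsilon^2)\int w\Big\}
\]
(Theorem \ref{th:scaling}). For wave packets of bandwidth $\sigma\le\beta\ll1$ and tolerances below an explicit threshold, the order is $\beta\sigma^{-d}$ (Theorem \ref{th:band}). This joins the exponent $d$ of random fields to the exponent $d-1$ of waves with a single frequency. For the pulse we also find the asymptotic embedding dimension of a set of independent snapshots, when their number is proportional to $\sigma^{-d}$ (Theorem \ref{th:snap}). We do not treat $d=2$, non-Gaussian media, or $T$ and $\epsilon$ depending on $\sigma$.

Section \ref{sec:form} sets up the problem. Section \ref{sec:field} proves the trace norm limit and the scaling laws for the wave field. Section \ref{sec:vec} passes to random vectors.

\section{Mathematical Formulation}
\label{sec:form}
Throughout, $d\ge3$ and $T>0$ are fixed. The Fourier transform is unitary, $\langle s\rangle=(1+|s|^2)^{1/2}$, and $e(p)=|p|^2/2$. The medium is
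\[
V(x)=\int g(x-y)\,dW(y),
\]
where $W$ is real white noise on $\R^d$ and $g$ is a real Schwartz function with $\int g\neq0$. Its covariance is $\int e^{iq\cdot x}S(q)\,dq$ with $S=|\hat g|^2$. The covariance $e^{-|x|^2}$ is an example. Almost surely $V$ is continuous and grows at most linearly, so the Hamiltonian in \eqref{eq:wave} is essentially self-adjoint on $C_c^\infty$ \cite[Section X.5]{RS}.

Fix $\phi\in L^2(\R^d)$ with $\|\phi\|=1$. We consider two kinds of initial data:
\begin{align}
u(0,X)&=\sigma^{-d/2}\phi(X/\sigma)&&\text{(pulse)},\label{eq:pulse}\\
u(0,X)&=(\beta/\sigma)^{d/2}\phi(\beta X/\sigma)\,e^{ip_*\cdot X/\sigma}&&\text{(wave packet)}.\label{eq:packet}
\end{align}
In \eqref{eq:packet}, $p_*\ne0$ is fixed and $\beta=\beta(\sigma)$ satisfies $\beta\ge\sigma$ and $\beta\to0$. We write $u$ for the solution at time $T$.

Random fields are measured in the norm of $L^2(\Omega\times\R^d)$. For a centered field $\xi$, let $\cC_\xi$ be the operator with kernel $\E[\xi(X)\overline{\xi(X')}]$. The trace norm satisfies
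\begin{equation}
\label{eq:lip}
\|\cC_\xi-\cC_{\xi'}\|_{\rm tr}\le(\|\xi\|+\|\xi'\|)\,\|\xi-\xi'\| .
\end{equation}
We put $\cC=\cC_{u-\E u}$.

\begin{definition}
Let $D\subset\R^d$ be measurable, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $1_D\cC1_D$. For $0<\epsilon<1$, $\uNe(D)$ is the least $N$ with $\sum_{j>N}\lambda_j\le\epsilon^2\sum_j\lambda_j$. We write $\uNe=\uNe(\R^d)$.
\end{definition}

This is the quantity of \cite{BZZ}. By the optimality of the Karhunen--Lo\`eve (KL) expansion, it is the least dimension of a complex subspace of $L^2(D)$ that approximates $1_D(u-\E u)$ with relative r.m.s.\ error $\epsilon$.

The radiative transfer equation is
\[
\partial_\tau f+p\cdot\nabla_Xf=\int\big(f(X,p')-f(X,p)\big)\,\Sigma(p,dp'),
\]
where $\Sigma(p,dp')=2\pi S(p'-p)\,\delta(e(p')-e(p))\,dp'$. Here $\delta(e(p')-e(p))\,dp'$ means $|p|^{d-2}d\theta$, with $p'=|p|\theta$ and $\theta$ on the unit sphere. The equation describes a particle that moves with velocity $p$, which jumps according to $\Sigma$. The total jump rate $\Gamma(p)=\int\Sigma(p,dp')$ is bounded. It is positive for $p\neq0$ because $S(0)>0$.

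\begin{definition}
Start the particle at $X=0$ with velocity distribution $|\hat\phi(p)|^2dp$. The scattered density $w$ is the law of its position and velocity at time $T$, restricted to the event that it has jumped at least once.
\end{definition}

Theorem \ref{th:trace} includes the fact that this measure has a density. To turn it into an operator, we use the coherent states
\[
\varphi_z(X')=(\pi\sigma)^{-d/4}e^{-|X'-X|^2/2\sigma+ip\cdot X'/\sigma},\qquad z=(X,p),
\]
and set
\[
\Op(w)=\int\varphi_z\varphi_z^*\;w(dz).
\]
Then $\|\Op(w)\|_{\rm tr}$ is at most the total variation of $w$. We also have $\Op(1)=(2\pi\sigma)^dI$ and $|\langle\varphi_z,\varphi_{z'}\rangle|^2=e^{-|z-z'|^2/2\sigma}$.

The proofs use microscopic variables. The function $\psi(t,x)=\sigma^{d/2}u(\sigma t,\sigma x)$ solves
\[
i\partial_t\psi=H\psi,\qquad H=H_0+\sqrt\sigma\,V,\qquad H_0=-\tfrac12\Delta,\qquad 0\le t\le T/\sigma .
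\]
We identify fields and operators through this unitary dilation, and $p$ is the variable dual to $x$. We write $\phi_\sigma=\psi(0)$. Thus $\hat\phi_\sigma=\hat\phi$ for the pulse, and $\hat\phi_\sigma(p)=\beta^{-d/2}\hat\phi((p-p_*)/\beta)$ for the wave packet. Constants never depend on $\sigma$.

\section{Intrinsic Complexity of the Wave Field and Scaling Laws}
\label{sec:field}

\subsection{Mean Square Approximation by Multiple Scattering}
We first replace $\psi$ by a finite sum of Wiener chaoses, one for each number of collisions. In this subsection constants depend only on $d$, $g$ and $T$.

We recall two facts about the multiple Wiener integrals $I_n(f)$, where $f\in L^2(\R^{dn})$ need not be symmetric \cite[Chapter 7]{Ja}. Integrals of different orders are orthogonal, and
\begin{equation}
\label{eq:iso}
\E\big[I_n(f)\overline{I_n(f')}\big]=\sum_{\pi\in S_n}\int f(y_1,\dots,y_n)\overline{f'(y_{\pi(1)},\dots,y_{\pi(n)})}\,dy .
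\end{equation}
The product formula says that $I_n(f)I_{n'}(f')$ is a sum over all partial matchings of the variables of $f$ with those of $f'$. Each term is the multiple integral of the kernel obtained from $f\otimes f'$ by identifying the matched variables and integrating them out.

Let $\cH_n=L^2(\R^d_x\times\R^{dn}_y)$. Acting in $y$, $I_n$ maps $\cH_n$ to $L^2(\Omega\times\R^d)$ with norm at most $\sqrt{n!}$, and it commutes with operators in $x$. For $F\in\cH_n$ define
\[
GF=g(x-y_{n+1})F\in\cH_{n+1},\qquad L_jF=\int g(x-y_j)F\,dy_j\in\cH_{n-1},\qquad L=\sum_{j=1}^nL_j .
\]
On $\cH_{n+1}$ we have $G^*=L_{n+1}$. The product formula gives the first identity below, and the symmetry of multiplication by $V$ then gives the second:
\begin{equation}
\label{eq:prod}
VI_nF=I_{n+1}GF+I_{n-1}LF,\qquad \langle I_{n+1}F',I_{n+1}GF\rangle=\langle I_nLF',I_nF\rangle .
\end{equation}
After an inverse Fourier transform $y_{n+1}\to q$, the operator $G$ becomes multiplication by $\hat g(q)e^{iq\cdot x}$.

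Let $U_0(s)=e^{-isH_0}$. We call $B$ an \emph{$s$-propagator of size $c$} if it is $U_0(s)$ composed with convolution by a complex measure of total variation at most $c$.

\begin{lemma}
\label{le:disp}
Let $B$ be an $s$-propagator of size $c$, and $B'$ an $s'$-propagator of size $c'$. Then
\begin{align}
\|L_jBGF\|&\le Cc\,\langle s\rangle^{-3/2}\|F\|,&&F\in\cH_n,\quad 1\le j\le n+1,\label{eq:d1}\\
\|L_jBGB'GF\|&\le Ccc'\langle s+s'\rangle^{-3/2}\|F\|,&&F\in\cH_{n-1},\quad 1\le j\le n .\label{eq:d2}
\end{align}
\end{lemma}
\begin{proof}
Let $h_y$ be multiplication by $|g(x-y)|^{1/2}$. By Cauchy--Schwarz, $\|L_jF\|\le C\|h_{y_j}F\|$. The operator $B$ has norm at most $c$ on $L^2$, and at most $Cc|s|^{-d/2}$ from $L^1$ to $L^\infty$. Since $|g|^{1/2}\in L^2\cap L^\infty$, we get
\[
\|h_zB\,g(\cdot-y)f\|\le Cc\,\langle s\rangle^{-3/2}\|h_yf\|\qquad\text{uniformly in }y,z .
\]
Take $z=y_j$ and $y=y_{n+1}$, square, and integrate over $y_1,\dots,y_{n+1}$. Since $\int\|h_yf\|^2dy=\|g\|_{L^1}\|f\|^2$, this bounds $\|h_{y_j}BGF\|$ and proves \eqref{eq:d1}.

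For \eqref{eq:d2}, transform the last variable to $q$. The operator $B_q=e^{-iq\cdot x}Be^{iq\cdot x}$ is again an $s$-propagator of size $c$, because $e(p+q)-e(p)$ is affine in $p$. We have
\[
\|h_{y_j}BGB'GF\|^2=\int S(q)\,\|h_{y_j}B_qB'GF\|^2dq,
\]
and the previous bound applies to the $(s+s')$-propagator $B_qB'$.
\end{proof}

The operator $G^*U_0(s)G$ is the Fourier multiplier $\int S(q)e^{-ise(p+q)}dq$. By \eqref{eq:d1}, the integral
\[
\Theta=-i\int_0^\infty G^*U_0(s)G\,U_0(-s)\,ds
\]
converges in norm. It defines a multiplier $\Theta(p)$, the self-energy.

\begin{lemma}
\label{le:theta}
$\Theta(p)$ is the Fourier transform of an integrable function, and $-2\operatorname{Im}\Theta=\Gamma$.
\end{lemma}
\begin{proof}
We have $\Theta(p)=-i\int_0^\infty\!\int S(q)e^{-is(q\cdot p+|q|^2/2)}dq\,ds$. The identity for $\Gamma$ is Fourier inversion in $s$. Next restrict to $s\le s_0$, substitute $x=sq$ and $r=|q|$, and let $s_0\to\infty$ in the sense of tempered distributions. This gives $\Theta(p)=\int\vartheta(x)e^{-ix\cdot p}dx$ with
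\[
\vartheta(x)=-i|x|^{1-d}\int_0^\infty r^{d-2}S(rx/|x|)\,e^{-ir|x|/2}dr .
\]
The amplitude vanishes at $r=0$ since $d\ge3$. Two integrations by parts give $|\vartheta(x)|\le C|x|^{1-d}\langle x\rangle^{-2}$, which is integrable.
\end{proof}

Put $U(s)=e^{-is(H_0+\sigma\Theta)}$. For $0\le s\le T/\sigma$, Lemma \ref{le:theta} shows that $U(s)$ is a contraction and an $s$-propagator of size $C$. Moreover $U(s)-U_0(s)$ is an $s$-propagator of size $C\sigma s$. Define
\begin{equation}
\label{eq:Psi}
\Psi_0(t)=U(t)\phi_\sigma,\qquad \Psi_n(t)=-i\sqrt\sigma\int_0^tU(t-s)\,G\Psi_{n-1}(s)\,ds .
\end{equation}

\begin{proposition}
\label{prop:chaos}
For every $n_0$, uniformly over all initial data with $\|\phi_\sigma\|=1$,
\[
\limsup_{\sigma\to0}\Big\|\psi(T/\sigma)-\sum_{n=0}^{n_0}I_n\Psi_n(T/\sigma)\Big\|^2\le\sum_{n>n_0}\frac{C^n}{n!} .
\]
\end{proposition}
\begin{proof}
By density we may take $\phi_\sigma\in H^2$. Let $\ell=\log(1/\sigma)$, $M=\lceil\ell/\log\ell\rceil$ and $\kappa=M^4$. Then $M!$ and $M^M$ are both $\sigma^{-1+o(1)}$. We write $A\lesssim A'$ if $A\le\sigma^{-o(1)}A'$ uniformly in $n\le2M$, $t\le T/\sigma$ and $\phi_\sigma$. In particular $\ell,\kappa,C^M\lesssim1$.

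We add damping at high orders. Let $\gamma_n=0$ for $n\le M$ and $\gamma_n=\kappa\sigma$ for $M<n\le2M$. In the definition of $\Psi_n$, replace $U(s)$ by $U^{(n)}(s)=e^{-\gamma_ns}U(s)$. For small $\sigma$ this does not change $\Psi_0,\dots,\Psi_{n_0}$. Let $a_n=\sup_t\|\Psi_n(t)\|$, $a_{-1}=0$ and $\psi_n=I_n\Psi_n$.

\smallskip
1) \emph{Size of the kernels.} Expand the square below and apply \eqref{eq:d1} to the $(s-s')$-propagator $U(t-s)^*U(t-s')$. Since $\langle s-s'\rangle^{-3/2}$ is integrable, Schur's test gives
\begin{equation}
\label{eq:ito}
\Big\|\sqrt\sigma\int_{t'}^tU^{(n)}(t-s)GF(s)\,ds\Big\|^2\le C\sigma\int_{t'}^te^{-2\gamma_n(t-s)}\|F(s)\|^2ds .
\end{equation}
Iteration gives $a_n^2\le C^n/n!$ and $a_{2M}^2\le(C/\kappa)^Ma_M^2$. Hence
\begin{equation}
\label{eq:size}
\sqrt{n!}\,(a_n+a_{n-1})\lesssim1,\qquad (2M+1)!\,a_{2M}^2\lesssim M^M\kappa^{-M}\lesssim\sigma^3 .
\end{equation}

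2) \emph{Replacement of $L$ by the self-energy.} For $0\le n<2M$ let
\[
r_n=I_n\big(L\Psi_{n+1}-\sqrt\sigma\,\Theta\Psi_n\big).
\]
We claim that
\begin{equation}
\label{eq:res}
R:=\max_{n<2M}\int_0^{T/\sigma}\|r_n(t)\|^2dt\lesssim\sigma^{1/2}.
\end{equation}
We start from
\begin{equation}
\label{eq:Lj}
L_j\Psi_{n+1}(t)=-i\sqrt\sigma\int_0^tL_jU^{(n+1)}(s)\,G\Psi_n(t-s)\,ds .
\end{equation}

Let $j\le n$. By \eqref{eq:d1}, the range $s\ge\sigma^{-1/2}$ contributes at most $C\sigma^{3/4}a_n$. In the range $s<\sigma^{-1/2}$ we insert the definition of $\Psi_n$ and use \eqref{eq:d2}. This range contributes at most
\[
C\sigma a_{n-1}\int_0^{\sigma^{-1/2}}\!\!\int_0^\infty\langle s+s'\rangle^{-3/2}ds'\,ds\le C\sigma^{3/4}a_{n-1}.
\]

Let $j=n+1$. Each $U^{(n)}(s)-U_0(s)$ is an $s$-propagator of size $C\kappa\sqrt{\sigma s}$. Together with \eqref{eq:ito} on $[t-s,t]$, this gives
\[
\|\Psi_n(t-s)-U_0(-s)\Psi_n(t)\|\le C\kappa\sqrt{\sigma s}\,(a_n+a_{n-1}).
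\]
In \eqref{eq:Lj}, replace $U^{(n+1)}(s)$ by $U_0(s)$ and $\Psi_n(t-s)$ by $U_0(-s)\Psi_n(t)$. By \eqref{eq:d1} the error is at most $C\kappa\ell\sigma(a_n+a_{n-1})$. Extending the integral to infinity costs $C\sqrt\sigma\langle t\rangle^{-1/2}a_n$, and the result is $\sqrt\sigma\,\Theta\Psi_n(t)$.

Summing over $j$ and using \eqref{eq:size}, we get $\|r_n(t)\|\lesssim\sigma^{3/4}+\sqrt\sigma\langle t\rangle^{-1/2}$. This proves \eqref{eq:res}.

\smallskip
3) \emph{Size of the chaoses.} For $n\ge1$ we have $\psi_n(0)=0$ and
\begin{equation}
\label{eq:psin}
i\partial_t\psi_n=(H_0+\sigma\Theta-i\gamma_n)\psi_n+\sqrt\sigma\,I_nG\Psi_{n-1}.
\end{equation}
Since $\operatorname{Im}\Theta\le0$, the second identity in \eqref{eq:prod} gives
\[
\frac{d}{dt}\|\psi_n\|^2\le2\sqrt\sigma\,\big|\langle\sqrt\sigma\,\Theta\psi_{n-1}+r_{n-1},\psi_{n-1}\rangle\big|\le C\sigma\|\psi_{n-1}\|^2+\|r_{n-1}\|^2 .
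\]
By induction,
\begin{equation}
\label{eq:poisson}
\|\psi_n(t)\|^2\le\frac{(C\sigma t)^n}{n!}+Re^{C\sigma t},\qquad n\le2M .
\end{equation}
In particular $\|\psi_n\|\lesssim\sigma^{1/4}$ for $M<n\le2M$.

\smallskip
4) \emph{Conclusion.} Let $\Phi=\sum_{n\le2M}\psi_n$. Both $H_0\Phi$ and $V\Phi$ are square integrable, so $\Phi$ is in the domain of $H$. By \eqref{eq:prod} and \eqref{eq:psin},
\[
(i\partial_t-H)\Phi=-\sqrt\sigma\sum_{n<2M}r_n-i\kappa\sigma\sum_{M<n\le 2M}\psi_n+\sigma\Theta\psi_{2M}-\sqrt\sigma\,I_{2M+1}G\Psi_{2M}.
\]
By \eqref{eq:res}, \eqref{eq:poisson} and \eqref{eq:size}, the norm of the right side has integral $\lesssim\sigma^{1/4}$ over $[0,T/\sigma]$. Since $e^{-itH}$ is unitary and $\Phi(0)=\phi_\sigma$, we obtain $\|\psi-\Phi\|\lesssim\sigma^{1/4}$. Finally, orthogonality and \eqref{eq:poisson} bound the terms of $\Phi$ with $n>n_0$, because $MR\to0$.
\end{proof}

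\begin{remark}
Mean square approximation by a truncated collision expansion goes back to Erd\H{o}s and Yau \cite{EY}. Putting the self-energy into the propagator is from \cite{ESY}, and damping at high orders is from \cite{LS}. The chaos, or Fock space, picture was used for this equation in \cite{Br}, and dispersive estimates replace diagrams in \cite{BDH}. Step 2 resembles the replacement lemma of \cite{CET}. For the mean wave $\Psi_0$, see \cite{CKR}. We have given a full proof because we need the kernels \eqref{eq:Psi} and uniformity in the data.
\end{remark}

\subsection{Radiative Transfer in Trace Norm}
A \emph{path} with $n\ge1$ collisions is a pair $(\tau,\bp)$. Here $\bp=(p_0,\dots,p_n)$ lists the velocities, and the flight times $\tau=(\tau_0,\dots,\tau_n)$ lie in the simplex $\Delta_n=\{\tau_j\ge0,\ \sum\tau_j=T\}$. We write $d\tau$ for Lebesgue measure in any $n$ of the coordinates. The momentum transfers, the collision points and the end point are
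\[
q_j=p_j-p_{j-1},\qquad Y_j=\sum_{i<j}\tau_ip_i\quad(1\le j\le n),\qquad X=\sum_{i=0}^n\tau_ip_i .
\]
The path is \emph{elastic} if $|p_0|=\dots=|p_n|$.

We use the Fourier transform $x\to p$ and the inverse Fourier transform $y_j\to q_j$ on $\cH_n$. The variables $(p;q_1,\dots,q_n)$ determine $\bp$ through $p_n=p$. For a function $b$ on paths, let $\Psi[b]\in\cH_n$ be the kernel with transform
\begin{equation}
\label{eq:Fb}
F_b(p;q)=\sigma^{-n/2}\,\hat\phi_\sigma(p_0)\prod_{j=1}^n\hat g(q_j)\int_{\Delta_n}b(\tau,\bp)\,e^{-\frac i\sigma\sum_j\tau_je(p_j)}\,d\tau .
\end{equation}
By \eqref{eq:Psi}, $\Psi_n(T/\sigma)=\Psi[b_n]$ with $b_n=(-i)^n\exp(-i\sum_j\tau_j\Theta(p_j))$.

Until the end of Lemma \ref{le:approx} we make the following assumption.
\begin{itemize}
\item[(A)] For small $\sigma$ the functions $\hat\phi_\sigma$ are supported in a fixed compact subset of $\R^d\setminus\{0\}$, and $|\hat\phi_\sigma|^2dp$ converges weakly to a probability measure $\mu_0$.
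\end{itemize}
Define a finite measure on elastic paths by
\[
d\mm_n=\mu_0(dp_0)\prod_{j=1}^n\Sigma(p_{j-1},dp_j)\,d\tau .
\]
By Lemma \ref{le:theta}, $|b_n|^2\mm_n$ is the law of the path of the transport particle on the event of exactly $n$ jumps.

Let $\tilde b(\eta,\bp)=\int_{\Delta_n}b\,e^{-i\sum_{j\ge1}\tau_j\eta_j}d\tau$. We call a continuous $b$ \emph{admissible} if $\sup_\bp|\tilde b(\cdot,\bp)|\in L^2(\R^n)$. Smooth functions with compact support in $\{\tau_j>0\text{ for all }j\}$ are admissible. So is $b_n$: expand the exponential in powers of $\tau$, use that $\Theta$ is bounded, and apply Plancherel to each monomial.

\begin{lemma}
\label{le:norm}
If $b$ is admissible, then $\|\Psi[b]\|^2\to\int|b|^2d\mm_n$.
\end{lemma}
\begin{proof}
For $j\ge1$ write $p_j=r_j\theta_j$ with $e(p_j)=e(p_0)+\sigma\eta_j$. Then
\begin{equation}
\label{eq:norm}
\|F_b\|^2=\int|\hat\phi_\sigma(p_0)|^2\,|\tilde b(\eta,\bp)|^2\prod_{j=1}^nS(q_j)\,r_j^{d-2}\,d\theta\,dp_0\,d\eta .
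\end{equation}
We have $\sup_{r,p}r^{d-2}\int S(r\theta-p)\,d\theta<\infty$. So at fixed $\eta$ the integral over $(\theta,p_0)$ is at most $C\|\phi_\sigma\|^2\sup_\bp|\tilde b(\eta,\bp)|^2$. It converges as $\sigma\to0$ by continuity and (A), with $r_j\to|p_0|$. Dominated convergence and Plancherel in $\eta$ finish the proof.
\end{proof}

The next lemma says that the order of the collisions can almost always be recovered from the unordered collection of pairs $(Y_j,q_j)$. Let $\cO_n$ be the open set of paths such that
\begin{enumerate}
\item all $\tau_j$ are positive and all $q_j$ are nonzero;
\item $Y_m,Y_l,q_l$ are linearly independent whenever $l\ge2$ and $m\neq l$;
\item $|p_{j-1}+q_l|\ne|p_{j-1}|$ whenever $1\le j<l$.
\end{enumerate}

\begin{lemma}
\label{le:geom}
The set $\cO_n$ has full $\mm_n$ measure. If two elastic paths in $\cO_n$ and a permutation $\pi$ satisfy $(Y'_j,q'_j)=(Y_{\pi(j)},q_{\pi(j)})$ for all $j$, then $\pi$ is the identity.
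\end{lemma}
\begin{proof}
Fix $p_0\neq0$ and positive flight times. Each condition is the nonvanishing of an analytic function on a connected product of spheres. It is therefore enough to satisfy each condition at one point. This is clear for (1). For (3), take $p_{j-1}=p_l=p_0$ and $p_{l-1}=-p_0$. For (2), choose orthogonal vectors $f_1=p_0,f_2,f_3$ of equal length. Take $p_i=f_1$ for $i\le l-2$, $p_{l-1}=f_2$, and $p_i=f_3$ for $i\ge l$. Then $Y_m,Y_l,q_l$ span the same space as $f_1,f_2,f_3$.

Now consider the two paths. If $l=\pi(1)\ge2$, then $p_0'=Y_l/\tau_0'$. So $Y_{\pi(2)}=Y_l+\tau_1'(p_0'+q_l)$ lies in the span of $Y_l$ and $q_l$, contrary to (2). Thus $\pi(1)=1$ and $p_0'$ is a multiple of $p_0$. Elasticity gives $2p_0'\cdot q_1=-|q_1|^2=2p_0\cdot q_1\neq0$, so $p_0'=p_0$. Suppose that $j$ is the first index with $l=\pi(j)\ne j$. Then $l>j$ and $p'_{j-1}=p_{j-1}$, and elasticity of the second path contradicts (3).
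\end{proof}

\begin{lemma}
\label{le:approx}
For every $\delta>0$ there are $n_0$ and $b^{(n)}\in C_c^\infty(\cO_n)$, independent of $\sigma$, such that
\[
\xi=\sum_{n=1}^{n_0}I_n\Psi[b^{(n)}]\qquad\text{satisfies}\qquad\limsup_{\sigma\to0}\|u-\E u-\xi\|<\delta .
\]
For the pulse they can be chosen so that the image $w_\xi$ of $\sum_n|b^{(n)}|^2\mm_n$ under $(\tau,\bp)\mapsto(X,p_n)$ is within $\delta$ of $w$ in total variation.
\end{lemma}
\begin{proof}
Choose $n_0$ so that both the tail in Proposition \ref{prop:chaos} and the probability of more than $n_0$ jumps are small. By Lemma \ref{le:geom}, $C_c^\infty(\cO_n)$ is dense in $L^2(\mm_n)$. Choose $b^{(n)}$ so that $\sum_{n\le n_0}\sqrt{n!}\,\|b^{(n)}-b_n\|_{L^2(\mm_n)}$ is small, and apply Lemma \ref{le:norm} to the differences. Subtracting the mean is an orthogonal projection, and it removes the term $n=0$.
\end{proof}

We also need a standard fact of Berezin--Lieb type. For a nonnegative $f\in L^1(\R^{2d})$, let $f^*$ be its decreasing rearrangement on $(0,\infty)$.

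\begin{lemma}
\label{le:kyfan}
If $(2\pi\sigma)^dN\to v>0$, then the sum of the $N$ largest eigenvalues of $\Op(f)$ tends to $\int_0^vf^*$.
\end{lemma}
\begin{proof}
The sum is the maximum of $\tr(Q\Op(f))=\int f(z)\langle\varphi_z,Q\varphi_z\rangle dz$ over $0\le Q\le I$ with $\tr Q\le N$. The function $\langle\varphi_z,Q\varphi_z\rangle$ takes values in $[0,1]$ and has integral at most $(2\pi\sigma)^dN$. This gives the upper bound. For the lower bound take $Q=(2\pi\sigma)^{-d}\Op(1_E)$ with $|E|<v$. Then the trace is the integral over $E$ of a Gaussian mollification of $f$, and it tends to $\int_Ef$.
\end{proof}

\begin{theorem}
\label{th:trace}
Let $d\ge3$ and let $V$ be as in Section \ref{sec:form}. For every pulse \eqref{eq:pulse} and every $T>0$, we have $w\in L^1(\R^{2d})$ and
\[
\lim_{\sigma\to0}\|\cC-\Op(w)\|_{\rm tr}=0 .
\]
\end{theorem}
\begin{proof}
The map $\phi\mapsto u$ is an isometry, and $|\hat\phi|^2\mapsto w$ is a contraction in total variation. By \eqref{eq:lip} we may assume that $\hat\phi\in C_c^\infty(\R^d\setminus\{0\})$, so that (A) holds. Covariances of different chaoses add. By Lemma \ref{le:approx}, it is then enough to treat one term $\xi=I_n\Psi[b]$ with $b\in C_c^\infty(\cO_n)$. We must show that $w_\xi$ has a density and that $\|\cC_\xi-\Op(w_\xi)\|_{\rm tr}\to0$.

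Put $a=\hat\phi(p_0)\prod_j\hat g(q_j)\,b$. By \eqref{eq:iso}, the kernel of $\cC_\xi$ in momentum variables is $\rho=\sum_\pi\rho_\pi$, where
\[
\rho_\pi(p,p')=\int F_b(p;q_1,\dots,q_n)\,\overline{F_b(p';q_{\pi(1)},\dots,q_{\pi(n)})}\,dq .
\]
These kernels are supported in a fixed compact set.

\smallskip
1) \emph{Terms with $\pi\ne{\rm id}$.} The kernel $\rho_\pi$ is $\sigma^{-n}$ times an oscillatory integral in $(q,\tau,\tau')$. Its amplitude is smooth, compactly supported and independent of $\sigma$. Its phase is $-\sigma^{-1}\sum_j(\tau_je(p_j)-\tau_j'e(p_j'))$, where $q_j'=q_{\pi(j)}$. Stationarity in $\tau$ and $\tau'$ says that both paths are elastic. Since $\nabla_{q_l}\sum_j\tau_je(p_j)=-Y_l$ at fixed $p$, stationarity in $q$ says that $Y_j'=Y_{\pi(j)}$. By Lemma \ref{le:geom} there is no stationary point on the support. Hence $\rho_\pi=O(\sigma^k)$ uniformly, for every $k$.

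\smallskip
2) \emph{The term $\pi={\rm id}$.} Write the two paths as $(\tau_j\pm s_j/2,\ p_j\pm\sigma K/2)$, where $\sum_js_j=0$ and $p_n=p$. For $j<n$ put $\eta_j=(e(p_j)-e(p))/\sigma$. Since $e$ is quadratic, the phase is exactly $-K\cdot X-\sum_{j<n}s_j\eta_j$. Therefore
\begin{equation}
\label{eq:ladder}
\rho_{\rm id}\Big(p+\frac{\sigma K}2,p-\frac{\sigma K}2\Big)=\sigma^{-n}\int e^{-iK\cdot X}A(\eta;\tau,\bp,\sigma K)\,d\tau\,dp_0\cdots dp_{n-1},
\end{equation}
where
\[
A(\eta;\tau,\bp,\zeta)=\int e^{-i\sum_{j<n}s_j\eta_j}\,a\Big(\tau+\frac s2,\bp+\frac\zeta2\Big)\,\overline{a\Big(\tau-\frac s2,\bp-\frac\zeta2\Big)}\,ds .
\]
The function $A$ is Schwartz in $\eta$, and smooth with compact support in the other variables. On its support $\tau_j\ge c$ and $|q_j|\ge c$ for some $c>0$. In \eqref{eq:ladder} we also have $|K|\le C/\sigma$. So the region $|\eta|>\sigma^{-1/2}$ contributes $O(\sigma\langle K\rangle^{-k})$ for every $k$.

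In the remaining region the $|p_j|^2$ agree up to $O(\sqrt\sigma)$. They are bounded below because $|q_1|\ge c$. In polar coordinates $p_j=r_j\theta_j$ we have $\sigma^{-1}dp_j=r_j^{d-2}d\eta_j\,d\theta_j$. Fix $\eta$ and $p$. The derivatives of $X$ in $\theta_0$ span $p_0^\perp$, with a factor $\tau_0r_0$ that is bounded below. The derivative of $X$ along $\partial_{\tau_0}-\partial_{\tau_1}$ is $-q_1$, and
\[
-q_1\cdot p_0=\tfrac12|q_1|^2+O(\sqrt\sigma)
\]
is bounded below as well. Thus the gradient of $K\cdot X$ in these $d$ variables is at least $c'|K|$. Repeated integration by parts bounds the integral over $(\tau,\theta)$ by $C_k\langle K\rangle^{-k}\langle\eta\rangle^{-k}$. Hence \eqref{eq:ladder} is $O(\langle K\rangle^{-k})$, uniformly in $\sigma$ and $p$.

Since $\int A(\eta;\tau,\bp,0)\,d\eta=(2\pi)^n|a(\tau,\bp)|^2$, dominated convergence gives
\begin{equation}
\label{eq:limit}
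\rho\Big(p+\frac{\sigma K}2,p-\frac{\sigma K}2\Big)\longrightarrow(2\pi)^n|p|^{n(d-2)}\int e^{-iK\cdot X}|a|^2\,d\theta_0\cdots d\theta_{n-1}\,d\tau ,
\end{equation}
with $p_j=|p|\theta_j$ on the right. The convergence holds pointwise and in $L^2(dK\,dp)$. The right side is $\int e^{-iK\cdot X}w_\xi(X,p)\,dX$. By Plancherel, the compactly supported measure $w_\xi$ has a density in $L^2$. Taking $K=0$ and integrating in $p$ shows that $\tr\cC_\xi\to\int w_\xi$.

\smallskip
3) \emph{From Hilbert--Schmidt norm to trace norm.} In the same variables, the kernel of $\Op(w_\xi)$ is the right side of \eqref{eq:limit}, multiplied by $e^{-\sigma|K|^2/4}$ and convolved in $p$ with $(\pi\sigma)^{-d/2}e^{-|p|^2/\sigma}$. It has the same limit in $L^2$. The Jacobian of the change of variables is $\sigma^d$, so
\[
\|\cC_\xi-\Op(w_\xi)\|_{\rm HS}=o(\sigma^{d/2}).
\]
Since $w_\xi$ has compact support, Lemma \ref{le:kyfan} provides an orthogonal projection $P$ of rank $O(\sigma^{-d})$ with $\tr((I-P)\Op(w_\xi))\to0$. By Cauchy--Schwarz, $\|P(\cC_\xi-\Op(w_\xi))P\|_{\rm tr}\to0$. The convergence of the traces then gives $\tr((I-P)\cC_\xi)\to0$. Every positive trace class operator $B$ satisfies
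\[
\|B-PBP\|_{\rm tr}\le2\big(\tr B\cdot\tr((I-P)B)\big)^{1/2}.
\]
Applying this to $\cC_\xi$ and to $\Op(w_\xi)$ completes the proof.
\end{proof}

\begin{remark}
Theorem \ref{th:trace} says that $\tr(B\cC)-\tr(B\Op(w))\to0$ uniformly over \emph{all} operators with $\|B\|\le1$. The kinetic limits in \cite{Sp,EY,ESY,He} concern observables with regular symbols. Several of them are more general in other respects. For example, Hern\'andez \cite{He} allows $d=2$, non-Gaussian media and longer times, and he also uses the geometry of paths to control pairings. The projection onto the leading KL modes is not known in advance to have a regular symbol, and this is why we need the stronger topology. To our knowledge the trace norm limit is new.
\end{remark}

\subsection{Exact Scaling Law for a Pulse}
For a measurable observation region $D\subset\R^d$, put $w_D(X,p)=1_D(X)w(X,p)$. Let $\lambda_j$ be the eigenvalues of $1_D\cC1_D$, and rescale them into the step function
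\[
\Lambda_\sigma(v)=(2\pi\sigma)^{-d}\lambda_j\qquad\text{for }j-1<(2\pi\sigma)^{-d}v\le j .
\]

\begin{theorem}
\label{th:scaling}
Under the assumptions of Theorem \ref{th:trace}, $\Lambda_\sigma\to w_D^*$ in $L^1(0,\infty)$. Suppose that $\int w_D>0$, as is the case for $D=\R^d$. Then for every $0<\epsilon<1$,
\[
\lim_{\sigma\to0}\,(2\pi\sigma)^d\,\uNe(D)=\min\Big\{|E|:\ \int_Ew_D\ge(1-\epsilon^2)\int w_D\Big\}\in(0,\infty).
\]
\end{theorem}
\begin{proof}
With $z=(X,p)$, the Lebesgue density theorem and dominated convergence give
\[
\|1_D\Op(w)1_D-\Op(w_D)\|_{\rm tr}\le2\int w(z)\,\|(1_D-1_D(X))\varphi_z\|\,dz\to0 .
\]
Sums of leading eigenvalues are $1$-Lipschitz in trace norm. So Theorem \ref{th:trace} and Lemma \ref{le:kyfan} give $\int_0^v\Lambda_\sigma\to\int_0^vw_D^*$ for every $v>0$, and the traces give the same for $v=\infty$. These functions of $v$ are concave, so their derivatives converge almost everywhere. Scheff\'e's lemma gives convergence in $L^1$.

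The function $v\mapsto\int_0^vw_D^*$ is continuous, and it increases strictly as long as it is below $\int w_D$. It therefore crosses the level $(1-\epsilon^2)\int w_D$ at a single point. That point is the stated minimum, and $(2\pi\sigma)^d\uNe(D)$ converges to it.
\end{proof}

\begin{remark}
The general lower bound $\uNe\ge(1-\epsilon^2)^2(\tr\cC)^2/\|\cC\|_{\rm HS}^2$ of \cite[Theorem 3.1]{BZZ} does not give the right order here. Paths with bounded speed and a single collision before time $\delta$ have mass at least $c\delta$. They end in the set $\{|p|\le C,\ |X-Tp|\le C\delta\}$, whose volume is $O(\delta^d)$. So $\int w^2\ge c'\delta^{2-d}$ for all small $\delta$, and $w\notin L^2$. By Fatou's lemma $\sigma^{-d}\|\cC\|_{\rm HS}^2\to\infty$, and the general bound is $o(\sigma^{-d})$.
\end{remark}

\subsection{Scaling Law in Terms of the Bandwidth}
A wave packet stays near a single energy shell, and this lowers its complexity. Let $\pi_n$ be the probability that the transport particle with initial velocity $p_*$ jumps exactly $n$ times before time $T$. Define $\epsilon_*\in(0,1)$ by
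\[
\epsilon_*^2=\frac{1-\pi_0-\pi_1}{1-\pi_0}.
\]
This is the fraction of the scattered energy that has been scattered more than once.

\begin{theorem}
\label{th:band}
Let $d\ge3$, let $V$ be as in Section \ref{sec:form}, and let the initial data be a wave packet \eqref{eq:packet} with $\beta\ge\sigma$ and $\beta\to0$. Fix $T>0$ and $0<\epsilon<1$. There are constants $c,C>0$ such that, for small $\sigma$:
\begin{enumerate}
\item $\uNe\le C\beta\sigma^{-d}$;
\item if $\epsilon<\epsilon_*$, then $\uNe\ge c\beta\sigma^{-d}$;
\item if $\epsilon>\epsilon_*$, then $\uNe\le C\beta\sigma^{-d}(\beta+\sigma/\beta)^{d-1}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Each argument below tolerates a small fixed error $\delta$ in $L^2(\Omega\times\R^d)$. Since $\phi\mapsto u$ is an isometry, we may assume that $\hat\phi\in C_c^\infty$. Then (A) holds with $\mu_0=\delta_{p_*}$. Let $\xi$ be given by Lemma \ref{le:approx}.

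By Proposition \ref{prop:chaos} and Lemma \ref{le:norm}, the components of $u$ in the chaoses of order $0$ and $1$ have squared norms tending to $\pi_0$ and $\pi_1$. Let $u_{\ge2}$ be the rest of $u$. Since $\|u\|=1$,
\begin{equation}
\label{eq:masses}
\|u-\E u\|\to\sqrt{1-\pi_0},\qquad\|u_{\ge2}\|\to\epsilon_*\sqrt{1-\pi_0}.
\end{equation}
The bound following \eqref{eq:norm} gives $\|F_b\|\le C_b\|\phi_\sigma\|$. It remains valid for any profile $\phi$, and with any Schwartz functions in place of the factors $\hat g$.

\smallskip
1) Apply $\sigma\nabla_p$ to \eqref{eq:Fb} at fixed $q$. The phase gives a bounded factor $X$, the amplitude $b$ gives a factor $\sigma$, and $\hat\phi_\sigma$ gives a factor $\sigma/\beta\le1$. Each term again has the form \eqref{eq:Fb}, so $\|\,|x|\,\xi\|\le C/\sigma$. In \eqref{eq:norm}, large $|\eta|$ contributes little, uniformly in $\sigma$. Moreover $|e(p)-e(p_*)|\le\sigma|\eta|+C\beta$. Hence for a large fixed $R$ the operator
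\[
B=1_{\{|x|\le R/\sigma\}}\;1_{\{|e(p)-e(p_*)|\le R\beta\}}
\]
satisfies $\|\xi-B\xi\|\le\delta$. Its squared Hilbert--Schmidt norm is $(2\pi)^{-d}$ times the product of the two volumes, which is at most $C\beta\sigma^{-d}$. In operator norm, $B$ is within $\delta$ of an operator of rank at most $\delta^{-2}\|B\|_{\rm HS}^2$. The range of that operator approximates $u-\E u$ within $O(\delta)$. This proves (1).

\smallskip
2) Let $n\ge2$. Formula \eqref{eq:ladder} still holds, and $A$ depends on $\beta$ only through the factor $\hat\phi_\sigma(p_0+\sigma K/2)\overline{\hat\phi_\sigma(p_0-\sigma K/2)}$. This factor is $O(\beta^{-d})$, so the region $|\eta|>\sigma^{-1/2}$ is still negligible. It vanishes unless $|p_0-p_*|\le C\beta$, so the integral of its modulus over $\theta_0$ is $O(1/\beta)$.

Now integrate by parts in $\theta_1$ and along $\partial_{\tau_1}-\partial_{\tau_2}$, using $|q_2|\ge c$ in place of $|q_1|\ge c$. These derivatives do not act on the factor above. We get
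\[
|\rho_{\rm id}(p,p')|\le C\beta^{-1}\langle(p-p')/\sigma\rangle^{-d-1}.
\]
By Schur's test, the operator with this kernel has norm at most $C\sigma^d/\beta$. Since $\|I_n\|\le\sqrt{n!}$, the covariance of $I_n\Psi[b]$ is at most $n!$ times that operator. Sum over $2\le n\le n_0$. For every orthogonal projection $P$ of rank $N$ we obtain
\[
\|Pu_{\ge2}\|\le\delta+(CN\sigma^d/\beta)^{1/2}.
\]
The chaoses are orthogonal, so $\|(I-P)(u-\E u)\|\ge\|u_{\ge2}\|-\|Pu_{\ge2}\|$. If $\epsilon<\epsilon_*$ and $\delta$ is small, \eqref{eq:masses} gives (2).

\smallskip
3) We localize the kernel $\Psi=\Psi[b^{(1)}]$ in the variable $y$. Let $\perp$ denote the component orthogonal to $p_*$. Applying $\sigma\nabla_q$ to \eqref{eq:Fb} at fixed $p$ gives a factor $\tau_0p_0$ from the phase, together with terms of norm $O(\sigma/\beta)$. On the support, $p_0^\perp=O(\beta)$. With $\varrho=\beta+\sigma/\beta$, it follows that
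\[
\|\,|y|\Psi\|\le C/\sigma,\qquad\|\,|y^\perp|\Psi\|\le C\varrho/\sigma .
\]
As in part 1, for a large fixed $R$ the operator
\[
B=1_{\{|y|\le R/\sigma,\ |y^\perp|\le R\varrho/\sigma\}}\;1_{\{|e(p_*+q)-e(p_*)|\le R\beta\}},
\]
acting in $y$, satisfies $\|\Psi-B\Psi\|\le\delta$. Here $\|B\|_{\rm HS}^2\le C\beta\sigma^{-d}\varrho^{d-1}$. Hence $\Psi$ is within $O(\delta)$ of a kernel of rank $C\beta\sigma^{-d}\varrho^{d-1}$. A subspace of this dimension approximates the first chaos of $u$ within $O(\delta)$, and so it approximates $u-\E u$ within $\|u_{\ge2}\|+O(\delta)$. If $\epsilon>\epsilon_*$, \eqref{eq:masses} gives (3).
\end{proof}

\begin{remark}
For $\beta=\sigma$ the initial wave is $\phi(X)e^{ip_*\cdot X/\sigma}$, and the complexity has order $\sigma^{1-d}$ when $\epsilon<\epsilon_*$. For $d=3$ this is the square of the wave number, as in the lower bound of \cite{EZ} for the Helmholtz Green's function between two solid regions. When $\sigma\ll\beta\ll1$, parts (2) and (3) show that the order of the complexity changes at $\epsilon_*$. For a Gaussian beam, $\beta=\sqrt\sigma$, the order is $\sigma^{1/2-d}$ below the threshold and at most $\sigma^{-d/2}$ above it.
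\end{remark}

\section{Approximate Embedding of Wave Snapshots}
\label{sec:vec}
In computations a reduced basis is built from solutions for independent samples of the medium. These snapshots are random vectors with dependent entries, so the formula of \cite[Theorem 4.3]{BZZ} does not apply to them. Concentration of quadratic forms is known to be a substitute for independent entries \cite{BZ,Ya}. We first prove this concentration for the pulse.

\subsection{Self-averaging of bounded observables}
For regular test functions, self-averaging in the kinetic limit was proved on the lattice by Chen \cite{Ch}. We need it for arbitrary operators, since it will be applied to resolvents of sample covariance matrices.

\begin{theorem}
\label{th:self}
Under the assumptions of Theorem \ref{th:trace},
\[
\lim_{\sigma\to0}\ \sup_{\|B\|\le1}\E\,\big|\langle u-\E u,B(u-\E u)\rangle-\tr(B\Op(w))\big|^2=0,
\]
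where $B$ ranges over deterministic operators on $L^2(\R^d)$.
\end{theorem}
\begin{proof}
The quadratic form is bounded by $4$, so convergence in $L^1(\Omega)$ is enough. By Theorem \ref{th:trace} its mean has the stated asymptotics. As before we may assume that $\hat\phi\in C_c^\infty(\R^d\setminus\{0\})$. By Lemma \ref{le:approx}, it remains to show that the variance of $\langle I_n\Psi,BI_{n'}\Psi'\rangle$ tends to zero uniformly in $B$. Here $n,n'\ge1$, $\Psi=\Psi[b]$ and $\Psi'=\Psi[b']$, with amplitudes as in that lemma.

For $J\subset\{1,\dots,n\}$, let $\|\Psi\|_J$ be the norm of the integral operator with kernel $\Psi$ from $L^2(dy_J)$ to $L^2(dx\,dy_{J^c})$. Expand the inner product by the product formula. Complete matchings give constants. If a matching leaves a nonempty set $J$ of variables of $\Psi$ unmatched, its kernel has $L^2$ norm at most $\|\Psi\|_J\|\Psi'\|$. The same holds with the two kernels exchanged. So it is enough to prove that $\|F_b\|_J\to0$ for nonempty $J$.

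By Lemma \ref{le:norm}, applied to $b$ times bounded continuous functions of $\bp$, the measures $\Pi_\sigma=|F_b|^2dp\,dq$ converge weakly. Their limit $\Pi$ is the marginal of $|b|^2\mm_n$ in $\bp$. Write $x_1=q_J$ and $x_2=(p,q_{J^c})$, and let $j=\max J$. Then $p_j=p-\sum_{l>j}q_l$ depends only on $x_2$. Fix $\delta>0$, and let $F$ be the restriction of $F_b$ to the set $|e(p_j)-e(p_j-q_j)|\le\delta$. Since $\Pi$ is carried by elastic paths, $\|F-F_b\|\to0$. Bounding the operator norm by the Schatten $4$-norm and using Cauchy--Schwarz, we get
\begin{align*}
\|F\|_J^4&\le\int|F(x_1,x_2)F(x_1',x_2')|\;|F(x_1',x_2)F(x_1,x_2')|\,dx_1dx_2dx_1'dx_2'\\
&\le\|F\|^2\,\Big[(\Pi_\sigma\otimes\Pi_\sigma)\big\{|e(p_j)-e(p_j-q_j')|\le\delta\big\}\Big]^{1/2}.
\end{align*}
Let $\sigma\to0$ and then $\delta\to0$. The sets in braces are closed, so the upper limit of their measure is at most $(\Pi\otimes\Pi)\{2p_j\cdot q_j'=|q_j'|^2\}$. This is zero. Indeed $q_j'\ne0$, so the condition puts $p_j$ on a hyperplane, while the law of $p_j$ under $\Pi$ is absolutely continuous.
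\end{proof}

\subsection{Scaling law for independent snapshots}
We use the following form of the Mar\v{c}enko--Pastur law.

\begin{theorem}[Bai and Zhou {\cite[Theorem 1.1]{BZ}}]
\label{th:BZ}
Let $x_1,\dots,x_m$ be i.i.d.\ random vectors in $\mathbb C^N$, where $N/m\to c\in(0,\infty)$. Suppose that $Q=\E x_1x_1^*$ has bounded norm, that its empirical eigenvalue distribution converges to $\mu$, and that
\[
\sup_{\|B\|\le1}\E|x_1^*Bx_1-\tr(BQ)|^2=o(m^2).
\]
Then the empirical eigenvalue distribution of the $m\times m$ matrix $(m^{-1}x_i^*x_j)$ converges weakly, in probability, to a deterministic law. Its Stieltjes transform $s(z)$ satisfies $z=-1/s+c\int t(1+ts)^{-1}d\mu(t)$.
\end{theorem}

Let $u_1,\dots,u_m$ be the waves produced by the same pulse in independent copies of the medium, and put $\bv_i=1_D(u_i-\E u)$. As in \cite{BZZ}, let $\uNe_m$ be the least rank of an orthogonal projection $P$ with $\sum_i\|\bv_i-P\bv_i\|^2\le\epsilon^2\sum_i\|\bv_i\|^2$. Here the norm is that of $L^2(D)$, and $P$ may depend on the snapshots.

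\begin{theorem}
\label{th:snap}
Under the assumptions of Theorem \ref{th:trace}, suppose that $\int w_D>0$ and $(2\pi\sigma)^dm\to\alpha\in(0,\infty)$. Then the empirical eigenvalue distribution of the Gram matrix $\mathbf A=(\langle\bv_i,\bv_j\rangle)$ converges weakly, in probability, to a law $\nu$ on $[0,\infty)$. For $\zeta>0$, the number $s=\int(x+\zeta)^{-1}d\nu(x)$ is the unique positive solution of
\begin{equation}
\label{eq:MP}
\frac1s=\zeta+\int_{\R^{2d}}\frac{w_D}{1+\alpha s\,w_D}\,dX\,dp .
\end{equation}
Let $\nu^*$ be the decreasing quantile function of $\nu$ on $(0,1)$. For $0<\epsilon<1$,
\[
\frac{\uNe_m}{m}\to r\ \text{ in probability},\qquad\text{where}\quad\int_0^r\nu^*=(1-\epsilon^2)\int w_D .
\]
\end{theorem}
\begin{proof}
Fix $0<\delta<1$. Let $P_\delta$ project onto the eigenvectors of $1_D\cC1_D$ whose indices satisfy $\delta<(2\pi\sigma)^dj\le1/\delta$. Put $x_i=\sqrt m\,P_\delta\bv_i$. The covariance of $x_i$ has eigenvalues $m\lambda_j\le m/j$, which are bounded. By Theorem \ref{th:scaling} their distribution converges to that of $\alpha w_D^*(v)$, with $v$ uniform on $(\delta,1/\delta)$. Theorems \ref{th:trace} and \ref{th:self} give the hypothesis on quadratic forms. So Theorem \ref{th:BZ} applies with $c=(1/\delta-\delta)/\alpha$. For the Gram matrix $\mathbf A_\delta$ of the vectors $P_\delta\bv_i$ it gives, at $z=-\zeta$,
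\[
1=\zeta s+\int_\delta^{1/\delta}\frac{s\,w_D^*}{1+\alpha s\,w_D^*}\,dv .
\]
The right side increases strictly with $s$, also for $\delta=0$. Hence the positive solution is unique, and it tends to the solution of \eqref{eq:MP} as $\delta\to0$.

The matrix $\mathbf A-\mathbf A_\delta$ is positive semidefinite. By Theorem \ref{th:scaling}, $m^{-1}\E\tr(\mathbf A-\mathbf A_\delta)$ tends to the integral of $w_D^*$ outside $(\delta,1/\delta)$, which vanishes as $\delta\to0$. Therefore $m^{-1}\tr(\mathbf A+\zeta)^{-1}$ converges in probability to the solution of \eqref{eq:MP}. The eigenvalue distributions are tight, since $m^{-1}\tr\mathbf A\le4$. This proves the first statement.

Letting $\zeta\to\infty$ in \eqref{eq:MP} shows that $\nu$ has mean $\int w_D$. By the law of large numbers, $m^{-1}\tr\mathbf A$ has the same limit. So the quantile functions converge in $L^1(0,1)$, in probability. The formula for $\uNe_m$ now follows as in the proof of Theorem \ref{th:scaling}.
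\end{proof}

\begin{remark}
If $w_D$ is replaced by a function that is constant on a set of volume $v$ and zero elsewhere, \eqref{eq:MP} becomes the classical Mar\v{c}enko--Pastur equation with ratio $\alpha/v$. This is the case of i.i.d.\ entries treated in \cite{BZZ}. In general the snapshots have the same limiting spectrum as Gaussian vectors with one independent entry for each phase space cell of volume $(2\pi\sigma)^d$, the variance of the entry being the scattered energy in that cell.
\end{remark}

\end{document}
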